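# Low-Rank Messages Suffice for Inference on Typical Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor belief propagation and related methods assume that the messages of a graphical model have good low-rank approximations. We ask whether this assumption alone makes inference tractable. For a Bayesian network processed in topological order, with evidence drawn from the network, we prove that it does. If the messages are close to mixtures of $k$ rank-1 tensors, our algorithm samples from the posterior and estimates the likelihood in time polynomial in $k$ and the network size, whatever the treewidth. The mixtures need not be known, and they need only bound the messages from above within a polynomial factor. The final error is at most the sum of the errors of the best approximations to the exact messages, plus any chosen $\epsilon$. For worst-case evidence, in contrast, inference is NP-hard under randomised reductions even when every message is entrywise within a factor $1+o(1)$ of a mixture of two rank-1 tensors.

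## 1. Introduction

Inference in a graphical model can be carried out by passing messages, but a message is a table whose size is exponential in its number of variables. Many approximate methods therefore store messages in compressed form. *Tensor belief propagation* (TBP), due to Wrigley et al. (2017), uses mixtures of rank-1 tensors. Other methods use decision diagrams or tensor networks.

The guarantee for TBP requires a sample size proportional to $M/B$, where $M$ bounds the sampled rank-1 terms from above and $B$ bounds the estimated values from below. Its authors ask which classes of functions make such bounds small. Behind this lies a question about the whole approach. Suppose that each exact message is close to some mixture of $k$ rank-1 tensors. Can inference be done in time polynomial in $k$ and the size of the model?

The difficulty is that an algorithm never sees the exact messages. If its current message has error $e$, even the nearest low-rank tensor is only guaranteed to have error about $2e$. The resulting bound doubles at every step. Nor do we know how to find the nearest mixture efficiently.

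We show that the answer depends on the evidence. For evidence drawn from a Bayesian network, we give a polynomial-time algorithm, *covering belief propagation* (CBP), whose errors add without amplification (Theorem 1). It needs no mixing, positivity or correlation-decay assumption. Its hypothesis covers mixtures of rank-1 tensors, decision diagrams and low-treewidth distributions, as well as any message whose square root is close to a low-rank tree tensor network.

The main idea is to store an *upper bound* on most of each message, allowing it polynomially too much mass. The earlier upper bounds guide a branching process that evaluates the next message from the original model, so their slack is not inherited. A spectral procedure then builds the next upper bound. Accuracy is lost only where a bound fails, and on average typical evidence does not magnify this loss.

We also prove two lower bounds. Worst-case evidence makes the problem hard already at rank two (Theorem 2). If one-way permutations exist, the linear accumulation of errors is essentially unavoidable (Theorem 3).

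## 2. Related Work

Compressed messages are used in structured message passing (Gogate & Domingos, 2013), tensor-network decoding (Bravyi et al., 2014) and approximate contraction (Gray & Chan, 2022). If the messages have *exactly* low rank, tensor-train rounding (Oseledets, 2011) computes them exactly. Recent guarantees for approximate contraction concern random tensors with a positive bias (Jiang et al., 2024), or give additive error in terms of the input norms (Heddes et al., 2026).

The closest analyses come from filtering. Boyen & Koller (1998) average over evidence drawn from the model, as we do. They assume that the process mixes and that each projection onto a fixed factorised family incurs little error. Zhao & Cui (2024) represent square roots of messages by tensor trains, and bound the final error in terms of the errors achieved by the compression steps. Our hypothesis concerns only the exact messages. Particle filters can avoid exponential cost when a tractable substructure is supplied (Doucet et al., 2000) or correlations decay (Rebeschini & van Handel, 2015). We know of no earlier polynomial-time guarantee that follows from approximate low rank alone.

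Learning each message does not directly give such a guarantee. Learning mixtures of product distributions from samples faces superpolynomial statistical query lower bounds (Chen & Moitra, 2019). Liu & Moitra (2025) learn low-rank distributions in polynomial time using conditional queries. However, a learner that multiplies the error of its input by a constant greater than one cannot be applied at every step.

Several of our ingredients have precedents. Sinclair & Jerrum (1989) turn polynomial-factor estimates into accurate ones, Jerrum et al. (2004) alternate sampling with re-estimation, and Rohatgi et al. (2025) study average-case errors in such estimates. Our branching process is a form of importance splitting (see Aldous & Vazirani, 1994). Our upper bounds resemble the densifiers of De et al. (2015), and we build them by an energy argument like that of Frieze & Kannan (1999). Proposition 2 adapts the hierarchical SVD (Grasedyck, 2010) and the improper matrix product state learner of Bakshi et al. (2025), using the sampling estimator of Van den Nest (2011).

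## 3. Preliminaries

A Bayesian network has variables $V_1,\dots,V_N$ with values in $[q]$, listed so that parents precede children. Each variable has an explicit conditional probability table, and $n$ denotes the total input size. Some variables are observed and the rest are hidden. We assume that $V_N$ is observed, appending a constant variable if necessary.

Write $y$ for the evidence and $y_{\le t}$ for its restriction to the first $t$ variables. We seek the likelihood $Z=P(y)$ and samples from the posterior $\pi_y$ of all hidden variables. Marginals can be estimated from these samples. By *typical evidence* we mean that $y$ is drawn from the network, and $\mathbb E_y$ denotes this average.

A hidden variable $V_i$ with $i\le t$ is *live* at time $t$ if $i=t$ or it has a child after $V_t$. Let $L_t$ be the set of live variables. The message at time $t$, its mass and its normalisation are
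$$\alpha_t(x)=P(V_{L_t}=x,\ y_{\le t}),\qquad Z_t=\|\alpha_t\|_1,\qquad f_t=\alpha_t/Z_t .$$
Thus $\alpha_0=1$, $\alpha_N=Z$, and
$$\alpha_t=A_t\alpha_{t-1}. \tag{1}$$
Here $A_t(x,x')$ is the relevant entry of the table of $V_t$ if $x$ and $x'$ agree on their common variables, and is zero otherwise. Only $V_{t-1}$ and parents of $V_t$ can cease to be live at time $t$. The non-zero entries in a row of $A_t$ can therefore be listed in polynomial time. We write $A_{t:j}=A_t\cdots A_{j+1}$.

Recursion (1) is the junction tree algorithm on a path. It includes filtering in dynamic Bayesian networks. It also includes Markov random fields whose potentials are likelihoods of noisy observations of independent variables, with the potentials processed in any order.

For a non-negative quantity $F$ depending on $y_{\le t}$ and on the algorithm's random choices, let
$$\mathcal S_t[F]=\sum_{y_{\le t}}\mathbb E F ,$$
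where the expectation is over those choices. Conditional probabilities sum to one. Hence $\mathcal S_t[Z_t]=1$, and for every non-negative random function $u$ on $[q]^{L_j}$ computed from $y_{\le j}$,
$$\mathcal S_t\|A_{t:j}u\|_1=\mathcal S_j\|u\|_1 . \tag{2}$$

Operations such as $\sqrt f$, $f^2$ and $f_+=\max(f,0)$ act entrywise, and $d_{\rm TV}$ is total variation distance. Our algorithm is stated in exact real arithmetic, with square roots, symmetric eigendecomposition and sampling from explicit finite distributions as polynomial-time primitives.

## 4. Covering Belief Propagation

CBP (Algorithm 1) follows recursion (1), but stores a function $u_t$, called a *cover*, in place of $\alpha_t$.

**Algorithm 1** Covering Belief Propagation

**input** Network, evidence $y$, dimension trees (Section 4.1), rank $r$, accuracy $\epsilon$.
**output** A likelihood estimate $\hat Z$ and an assignment to the hidden variables.

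1. Set $u_0=1$.
2. For $t=1,\dots,N$:
   - Set $h_t=A_tu_{t-1}$.
   - Define an estimate $g_t\le h_t$ of $\alpha_t$, to be evaluated on demand (Section 4.2).
   - If $t<N$, compute a cover $u_t$ of $g_t$ (Section 4.3).
3. Return $\hat Z=g_N$.
4. Run the branching process of Section 4.2 once more at stage $N$, and return the lineage of a uniformly chosen survivor. If there is none, return any assignment.

Each stage must evaluate a message using only loose earlier covers, and must find a new cover using only those evaluations. We describe the representation and then treat these two tasks.

### 4.1. Low-Rank Covers

A *dimension tree* for a set of variables is a rooted binary tree with those variables as leaves. We identify each node with the set $I$ of variables below it. The *unfolding* of a real tensor $\Psi$ at $I$ is the matrix with rows indexed by $x_I$ and columns indexed by the other variables. The *tree rank* of $\Psi$ is the largest rank of these unfoldings. A sum of $k$ rank-1 tensors has tree rank at most $k$ for every dimension tree.

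Fix a dimension tree for each $L_t$. For a distribution $f$ and an integer $r\ge1$, define the *defect*
$$\delta_r(f)=\min\Big\{\big\|(\sqrt f-\Psi)_+\big\|_2^2\ :\ \Psi\text{ has tree rank at most }r,\ \ \|\Psi\|_2^2\le r\Big\}. \tag{3}$$
Taking $\Psi=0$ shows that $\delta_r(f)\le1$. The definition is one-sided: there is no penalty where $\Psi$ exceeds $\sqrt f$.

Each cover will be a sum of squares of tree tensor networks of polynomial size. Such a function is *tractable*, meaning that its sum over any subset of the variables, with the others fixed, is computable in polynomial time. This is done by contracting two copies of each network along the tree. A tractable function can be evaluated, normalised and sampled. If $u_{t-1}$ is tractable, then so is $h_t$, by enumerating the entries of the table of $V_t$.

### 4.2. Evaluation

Fix $y$, the covers $u_0,\dots,u_{t-1}$, and positive integers $K$ and $T$. Put $\bar u_s=u_s$ for $s<t$ and $\bar u_t=h_t$. For a point $x$ with $h_t(x)>0$, a *run* is the following branching process.

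Start with $K$ particles at level $t$ and position $x$. A particle at level $s\ge1$ and position $z$ has, for each $z'$, a random number of children at level $s-1$ and position $z'$, with mean
$$\frac{A_s(z,z')\,u_{s-1}(z')}{\bar u_s(z)}. \tag{4}$$
Each number is obtained by independently rounding its mean up or down without bias. Particles at level $0$ are *survivors*. If more than $T$ children are produced in total, the run is aborted and has no survivors.

Let $W$ be the number of survivors and $\xi=\min(1,W/K)$. Define $g_t(x)$ as $h_t(x)$ times the average of $\xi$ over $K$ independent runs. Where $h_t(x)=0$, set $W=\xi=g_t(x)=0$. Values are computed when first requested and then stored, so we may regard the whole function $g_t$ as drawn in advance.

For the analysis, define the part of each message that has stayed under all earlier covers:
$$b_0=1,\qquad b_s=A_s\min(b_{s-1},u_{s-1}). \tag{5}$$
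For $s\ge1$ we have $b_s\le\alpha_s$ and $b_s\le h_s$. The algorithm never computes $b_s$.

**Proposition 1.** Pointwise, $0\le g_t\le h_t$, $\ \mathbb Eg_t\le\alpha_t$, and
$$\mathbb E(g_t-\alpha_t)_+\le h_t/\sqrt K, \tag{6}$$
$$\mathbb E(b_t-g_t)_+\le\mathbb E(b_t-h_t\xi)_+\le\sqrt{\frac NK}\,h_t+\frac KT\sum_{j<t}A_{t:j}u_j . \tag{7}$$

*Proof.* First consider the process without aborting. The means (4) telescope, so the expected number of particles with lineage $x=z_t,z_{t-1},\dots,z_j$ is at most
$$\frac{K\,u_j(z_j)}{h_t(x)}\prod_{s=j+1}^tA_s(z_s,z_{s-1}). \tag{8}$$
Summing with $j=0$ gives $h_t\,\mathbb E\xi\le\alpha_t$. Since $\xi\in[0,1]$, the standard deviation of $g_t$ is at most $h_t/\sqrt K$, which proves (6).

For (7), we thin the process. Independently retain each child of a particle at level $s$ and position $z$ with probability $\min\{1,\bar u_s(z)/b_s(z)\}$, interpreted as $1$ if $b_s(z)=0$. Let $G_{s,z}$ count the level-$0$ descendants of one such particle that are reached through retained children only, with $G_{0,z}=1$. Induction using (4) and (5) gives
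$$\mathbb EG_{s,z}=\frac{\min\{b_s(z),\bar u_s(z)\}}{\bar u_s(z)}\le1 .$$

We claim that $\operatorname{Var}G_{s,z}\le s\,\mathbb EG_{s,z}$. This holds for $s=0$. If it holds at level $s-1$, then $\mathbb EG_{s-1,z'}^2\le s\,\mathbb EG_{s-1,z'}$, because the mean is at most one. The contribution $X$ of one child at $z'$, after thinning, therefore satisfies $\mathbb EX^2\le s\,\mathbb EX$. The number $k$ of children at $z'$ satisfies $\operatorname{Var}k\le\mathbb Ek$. Their total contribution has variance
$$\mathbb Ek\operatorname{Var}X+\operatorname{Var}k\,(\mathbb EX)^2\le\mathbb Ek\,\mathbb EX^2\le s\,\mathbb Ek\,\mathbb EX .$$
Summing the independent contributions over $z'$ proves the claim.

Let $\bar G$ be the average of these counts over the $K$ initial particles. It has mean $m=b_t(x)/h_t(x)\le1$ and variance at most $N/K$. Unless the run aborts, $W/K\ge\bar G$. Thus
$$(m-\xi)_+\le|m-\bar G|+\mathbf 1[\text{abort}].$$
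By (8) and Markov's inequality, the probability of aborting is at most $\frac{K}{Th_t(x)}\sum_{j<t}(A_{t:j}u_j)(x)$. This proves the second inequality in (7). The first follows by convexity. □

Neither (6) nor (7) contains the error $\alpha_t-b_t$ already incurred. This is what will prevent errors from multiplying.

### 4.3. Compression

We first find a projection of a tensor that nearly preserves its inner product with every low-rank tensor. Running times in this subsection count each evaluation of an input function, and each sample from $h$, as one step.

**Proposition 2.** Let $h$ be a tractable distribution on $[q]^w$, and let $v$ be a function that we can evaluate, with $v^2\le h$. For $0<\zeta<1$, we can compute in time $\operatorname{poly}(w,q,r,1/\zeta)$ a tree tensor network $\Phi$ with $\|\Phi\|_2\le2$ and the following property. With probability at least $1-\zeta^2$, there is an orthogonal projection $\Pi$ such that
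$$\|\Phi-\Pi v\|_2\le\zeta,\qquad |\langle v-\Pi v,\Psi\rangle|\le\zeta\|\Psi\|_2 \tag{9}$$
for every $\Psi$ of tree rank at most $r$.

*Proof.* If $w=0$, return $v$. Otherwise put $\theta=\zeta^2/(12rw^2)$. Working from the leaves to the root, we construct an orthonormal basis of a subspace $E_I\subseteq\mathbb R^{[q]^I}$ at each node $I$.

Let $F_I=\mathbb R^q$ at a leaf, and $F_I=E_{I'}\otimes E_{I''}$ at a node with children $I',I''$. Its standard or product basis $\{U_k\}$ consists of tree tensor networks. Write points as $(a,c)$ with $a\in[q]^I$, and define
$$C_{kl}=\sum_{a,a',c}U_k(a)\,v(a,c)\,U_l(a')\,v(a',c).$$
This matrix is positive semidefinite, with trace at most $\|v\|_2^2\le1$. For independent $(a,c)\sim h$ and $a'\sim U_l^2$, the quantity
$$\frac{U_k(a)\,v(a,c)}{h(a,c)}\cdot\frac{v(a',c)}{U_l(a')}$$
has mean $C_{kl}$. Since $v^2\le h$, its second moment is at most $\sum_{a,a',c}U_k(a)^2v(a',c)^2\le1$. By averaging, we estimate $C$ by a symmetric matrix $\hat C$ to within $\theta$ in operator norm.

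Let $E_I\subseteq F_I$ be spanned by the eigenvectors of $\hat C$ with eigenvalue above $2\theta$. If the estimate is accurate, the trace bound gives $\dim E_I\le1/\theta$. Moreover, $z^\top Cz\le3\theta$ for every unit vector $z\in F_I$ orthogonal to $E_I$.

Let $\Pi$ project onto the space at the root. For each of its basis vectors $U$, estimate $\langle v,U\rangle$ by averaging $v(x)/U(x)$ over $x\sim U^2$. The second moment is again at most one. These coefficients define $\Phi$. We return $\Phi=0$ if any $\dim E_I$ exceeds $1/\theta$, or if the result has norm above $2$. There are fewer than $2w$ nodes, and $\dim F_I\le\max(q,\theta^{-2})$. By Chebyshev's inequality, polynomially many samples ensure, with probability $1-\zeta^2$, that every $\hat C$ is accurate and $\|\Phi-\Pi v\|_2\le\zeta$.

It remains to bound the inner product. During the construction, let $Q$ be the tensor product of the projections $\Pi_{E_J}$ over the maximal processed nodes $J$, with the identity on all other variables. Initially $Q$ is the identity, and finally it is $\Pi$. Processing $I$ decreases $Q$ by
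$$(\Pi_{F_I}-\Pi_{E_I})\otimes Q',$$
where $Q'$ is a projection on the variables outside $I$. Applied to $v$, this gives a tensor whose unfolding at $I$ has operator norm at most $\sqrt{3\theta}$. The unfolding of $\Psi$ at $I$ has nuclear norm at most $\sqrt r\,\|\Psi\|_2$. Summing over the nodes gives
$$|\langle v-\Pi v,\Psi\rangle|\le2w\sqrt{3\theta r}\,\|\Psi\|_2=\zeta\|\Psi\|_2 .\qquad\square$$

We obtain a cover by repeatedly projecting the part of $\sqrt g$ that remains uncovered.

**Proposition 3.** Let $h\ge0$ be tractable, and let $0\le g\le h$ be a function that we can evaluate. Let $R\ge2$ be an integer and $0<\zeta\le1/R$. In time $\operatorname{poly}(w,q,r,1/\zeta)$ we can compute a sum $u$ of $R$ squared tree tensor networks such that
$$\mathbb E\|u\|_1\le R^2\big(\|g\|_1+10R\zeta\|h\|_1\big), \tag{10}$$
and, for every $\Psi$ of tree rank at most $r$,
$$\mathbb E\|(g-u)_+\|_1\le\|(\sqrt g-\Psi)_+\|_2^2+2\|\Psi\|_2\left(\sqrt{\frac{\|g\|_1}R}+3\sqrt{\zeta\|h\|_1}\right)+\frac{\|g\|_1}R+\zeta\|h\|_1 . \tag{11}$$

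*Proof.* If $h=0$, return $u=0$. Otherwise, by rescaling $g,h,u$ by a common factor and $\Psi$ by its square root, we may assume that $\|h\|_1=1$.

Set $v_0=\sqrt g$. For $j=1,\dots,R$, apply Proposition 2 to $v_{j-1}$ to obtain $\Phi_j$, and set $v_j=(v_{j-1}-|\Phi_j|)_+$. These functions can be evaluated and satisfy $0\le v_j\le v_{j-1}\le\sqrt h$. Return
$$u=R^2\sum_{j=1}^R\Phi_j^2 .$$

Some call fails with probability at most $R\zeta^2\le\zeta$. In that event we use the bounds $\sum_j\|\Phi_j\|_2^2\le4R$ and $\|(g-u)_+\|_1\le1$.

Suppose that all calls succeed, with projections $\Pi_j$, and let $a_j=\|\Pi_jv_{j-1}\|_2\le1$. By (9) and Pythagoras' theorem,
$$\|v_j\|_2^2\le\|v_{j-1}-\Phi_j\|_2^2\le\|v_{j-1}\|_2^2-a_j^2+3\zeta .$$
Hence $\sum_ja_j^2\le\|g\|_1+3R\zeta$. Also $\|\Phi_j\|_2^2\le a_j^2+3\zeta$. Together with the bound for failure, this proves (10).

The same sum shows that some $j$ has $a_j+\zeta\le\sqrt{\|g\|_1/R}+3\sqrt\zeta$. Put $v=v_{j-1}$ and $d=\|(\sqrt g-\Psi)_+\|_2^2$. Since $0\le v\le\sqrt g$, (9) gives
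$$\|v\|_2^2\le\langle v,\Psi\rangle+\langle v,(\sqrt g-\Psi)_+\rangle\le(a_j+\zeta)\|\Psi\|_2+\tfrac12\|v\|_2^2+\tfrac12d .$$
Therefore $\|v_R\|_2^2\le\|v\|_2^2\le d+2(a_j+\zeta)\|\Psi\|_2$.

Finally, $\sqrt g\le v_R+\sum_i|\Phi_i|$. Cauchy–Schwarz with weights $1-1/R,R^{-2},\dots,R^{-2}$ gives $g\le v_R^2/(1-1/R)+u$. Thus $(g-u)_+\le v_R^2+g/R$, and (11) follows. □

### 4.4. Theoretical Analysis

**Theorem 1.** Given a Bayesian network, dimension trees, evidence $y$, an integer $r\ge1$ and $0<\epsilon<1$, CBP runs in time $\operatorname{poly}(n,r,1/\epsilon)$. Let $\hat\pi_y$ be the distribution of its output assignment, and put
$$\Delta=\sum_{t=1}^{N-1}\mathbb E_y\,\delta_r(f_t).$$
Then
$$\mathbb E_y\,d_{\rm TV}(\hat\pi_y,\pi_y)\le\Delta+\epsilon,\qquad \mathbb E_y\,\mathbb E\left|\frac{\hat Z}{Z}-1\right|\le\Delta+\epsilon .$$
More generally, $\mathbb E_y\mathbb E\,\|g_t/Z_t-f_t\|_1\le\Delta+\epsilon$ for every $1\le t\le N$.

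*Proof.* Set
$$\gamma=\frac\epsilon{10N},\quad R=\left\lceil\frac r{\gamma^2}\right\rceil,\quad H=2R^2,\quad\zeta=\frac1{10RH},\quad K=\left\lceil\frac{NH^2}{\gamma^4}\right\rceil,\quad T=\left\lceil\frac{NHK}\gamma\right\rceil .$$
Every cover has size bounded by the same polynomial, regardless of the preceding covers. An evaluation of $g_t$ uses $K$ runs of at most $K+T$ particles each. These runs consult only the model and the stored covers, and make no calls to an earlier $g_s$. The total time is therefore polynomial.

We first show that $\mathcal S_t\|u_t\|_1\le H$. This holds for $t=0$. Suppose that it holds before stage $t$. The cover $u_j$ is computed from $y_{\le j}$ alone, so (2) gives $\mathcal S_t\|A_{t:j}u_j\|_1\le H$ for all $j<t$. In particular, $\mathcal S_t\|h_t\|_1\le H$. Proposition 1 gives $\mathcal S_t\|g_t\|_1\le1$. By (10),
$$\mathcal S_t\|u_t\|_1\le R^2(1+10R\zeta H)=H .$$
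Writing $e_t=\|(g_t-\alpha_t)_+\|_1$, we now obtain from (6) and (7)
$$\mathcal S_t[e_t]\le\gamma^2,\qquad \mathcal S_t\|(b_t-g_t)_+\|_1\le H\sqrt{\frac NK}+\frac{NHK}T\le2\gamma . \tag{12}$$

Next we bound the mass lost at a stage $t<N$. Let $\delta_t=\mathbb E_y\delta_r(f_t)$. Take $\Psi$ to be $\sqrt{Z_t}$ times a minimiser in (3), or zero if $Z_t=0$. Then $\|\Psi\|_2^2\le rZ_t$. The triangle inequality and $(\sqrt a-\sqrt b)_+^2\le(a-b)_+$ give
$$\|(\sqrt{g_t}-\Psi)_+\|_2\le\sqrt{Z_t\,\delta_r(f_t)}+\sqrt{e_t}.$$
We have $\mathcal S_t[Z_t\delta_r(f_t)]=\delta_t\le1$. Apply (11) conditionally on $g_t$ and $h_t$, and use Cauchy–Schwarz for $\mathcal S_t$. This yields
$$\mathcal S_t\|(g_t-u_t)_+\|_1\le(\sqrt{\delta_t}+\gamma)^2+2\sqrt{\frac rR}+6\sqrt{r\zeta H}+\frac1R+\zeta H\le\delta_t+8\gamma .$$
Combining this with (12), we get $\mathcal S_t\|(b_t-u_t)_+\|_1\le\delta_t+10\gamma$. By (2) and (5),
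$$\mathcal S_{t+1}\|b_{t+1}\|_1=\mathcal S_t\|\min(b_t,u_t)\|_1\ge\mathcal S_t\|b_t\|_1-\delta_t-10\gamma .$$
Since $b_1=\alpha_1$ and $b_t\le\alpha_t$, it follows for all $t\le N$ that
$$\mathcal S_t\|\alpha_t-b_t\|_1\le\Delta+10(N-1)\gamma . \tag{13}$$

Pointwise,
$$|g_t-\alpha_t|\le(\alpha_t-b_t)+(b_t-g_t)_++(g_t-\alpha_t)_+ .$$
Thus (12) and (13) give $\mathcal S_t\|g_t-\alpha_t\|_1\le\Delta+\epsilon$. The evidence $y_{\le t}$ has probability $Z_t$, so this proves the claim about $g_t$. The case $t=N$ is the claim about $\hat Z$.

For the sample, fix $y$ with $Z>0$ and condition on the covers. Each hidden variable is live during a non-empty interval of time, so a survivor's lineage determines an assignment $\sigma$ to the hidden variables. Let $W_\sigma$ count the survivors with assignment $\sigma$ in the final run.

Suppose that $h_N>0$, and put $\Lambda=KZ/h_N$. By (8), $\mathbb EW_\sigma\le\Lambda\pi_y(\sigma)$. Consequently, $\mathbb E[W_\sigma/\max(W,\Lambda)]$ is at most both $\pi_y(\sigma)$ and the probability of returning $\sigma$. Summing over $\sigma$, the total variation distance $D$ between the conditional output distribution and $\pi_y$ satisfies $1-D\ge\mathbb E\min(1,W/\Lambda)$. Hence
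$$ZD\le\mathbb E(Z-h_NW/K)_+\le Z-b_N+\mathbb E(b_N-h_N\xi)_+ .$$
This also holds if $h_N=0$, since then $b_N=0$. By (7) and (13), $\mathcal S_N[ZD]\le\Delta+\epsilon$. Convexity of total variation removes the conditioning on the covers. □

We can now answer the question about mixtures of rank-1 tensors.

**Corollary 1.** Let $\kappa\ge1$. Suppose that for every $t$ and every possible $y_{\le t}$ there is a mixture $m_t$ of $k$ product distributions, and put $\eta_t=\mathbb E_y\|(f_t-\kappa m_t)_+\|_1$. Given only $k$ and $\kappa$, and using arbitrary dimension trees, CBP achieves the guarantees of Theorem 1 with error $\sum_t\eta_t+\epsilon$ in time $\operatorname{poly}(n,k,\kappa,1/\epsilon)$.

*Proof.* Write $m_t=\sum_{i=1}^kp_i\psi_i$ and take $\Psi=\sum_i\sqrt{\kappa p_i\psi_i}$. This tensor is non-negative, has tree rank at most $k$, and satisfies $\kappa m_t\le\Psi^2\le k\kappa m_t$. Also
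$$(\sqrt{f_t}-\Psi)_+^2\le(f_t-\Psi^2)_+\le(f_t-\kappa m_t)_+ .$$
Apply Theorem 1 with $r=\lceil k\kappa\rceil$. □

For $\kappa=1$, the quantity $\eta_t$ is the expected total variation distance from $m_t$. If $f_t\le\kappa m_t$ with $\kappa$ polynomial, then $\eta_t=0$. Inference to any inverse-polynomial accuracy then takes polynomial time, although $m_t$ may be a poor approximation and $f_t$ may have exponential rank.

The same proof allows components whose square roots have tree rank at most $s$, with $r=\lceil ks\kappa\rceil$. Taking square roots preserves both the graph of a Markov random field and the shape of an ordered decision diagram. The corollary therefore extends to mixtures of low-treewidth fields or of small diagrams, given a dimension tree compatible with their common structure.

There is also a bound that applies to every network, with a property of the exact messages in place of $M/B$.

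**Corollary 2.** Let $\Gamma$ be a known upper bound, over all $t$ and all nodes $I$, on the expected nuclear norm of the unfolding of $\sqrt{f_t}$ at $I$. Then CBP achieves the guarantees of Theorem 1 with error $\epsilon$ in time $\operatorname{poly}(n,\Gamma,1/\epsilon)$.

*Proof.* Let $\sigma_{I,1}\ge\sigma_{I,2}\ge\cdots$ be the singular values of that unfolding. The hierarchical SVD theorem (Grasedyck, 2010) gives a tensor $\Psi$ of tree rank at most $r$ with
$$\|\sqrt{f_t}-\Psi\|_2^2\le\sum_I\sum_{i>r}\sigma_{I,i}^2 .$$
For $r\ge4$, the right side bounds $\delta_r(f_t)$: either it exceeds one, or $\|\Psi\|_2^2\le4$. Since $\sum_i\sigma_{I,i}^2=1$, we have $\sigma_{I,i}\le r^{-1/2}$ for $i>r$. Hence $\Delta\le2N^2\Gamma/\sqrt r$. Apply Theorem 1 with accuracy $\epsilon/2$ and $r=4+\lceil(4N^2\Gamma/\epsilon)^2\rceil$. □

## 5. Lower Bounds

Theorem 1 averages over the evidence and sums the defects over time. We show that both features are needed. All variables in this section are binary, and all circuits have fan-in at most two.

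### 5.1. Worst-Case Evidence

**Theorem 2.** Fix $0<c<1$. Consider networks and evidence with $Z>0$ for which every message satisfies
$$m_t\le f_t\le(1+N^{-c})\,m_t ,$$
where $m_t$ is a sum of at most two non-negative rank-1 tensors. Unless $\mathrm{NP}=\mathrm{RP}$, no randomised polynomial-time algorithm approximates $Z$ within a factor $2$ with probability $2/3$ on all such inputs. The same holds for sampling from $\pi_y$ within total variation distance $1/2$.

*Proof.* Let $C$ be a circuit with $\ell$ inputs, $s$ gates in topological order, and at most one satisfying assignment. Deciding satisfiability under this promise in randomised polynomial time implies $\mathrm{NP}=\mathrm{RP}$ (Valiant & Vazirani, 1986).

The network begins with a uniform hidden string $S\in\{0,1\}^\ell$. For an integer $k$, append $L=k(\ell+3)$ blocks, each with the following fresh variables:

1. Independent uniform hidden bits $G_1,\dots,G_s$.
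2. An observed bit that equals $1$ with probability $(1+G_s/k)/2$.
3. For $j=s,s-1,\dots,1$, an observed bit that equals $1$ exactly when $G_j$ is the value of gate $j$ on its inputs in $(S,G_{<j})$.

Set all observations to $1$. After the check for gate $j$, the variable $G_j$ is no longer live, and summing it out substitutes its correct value. At every time, the current block therefore contributes a constant times a function with values in $[1,1+1/k]$. A completed block contributes $2^{-s-1}(1+1/k)^{C(S)}$.

After $i$ completed blocks, the accumulated factor is proportional to
$$1+\big((1+1/k)^i-1\big)\,C(S).$$
This is a sum of at most two non-negative rank-1 tensors, because $C$ is zero or the indicator of one point. Every message is thus within a factor $1+1/k$ of such a sum. Summing out further variables preserves this property. Since $N=O(k\ell s)$, a polynomially large $k$ gives $1/k\le N^{-c}$.

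If $C$ is unsatisfiable, then $Z=2^{-L(s+1)}$. Otherwise, $(1+1/k)^L\ge2^{\ell+3}$ shows that $Z$ is at least eight times larger, and that the satisfying assignment has posterior probability at least $8/9$. Either algorithm would therefore decide satisfiability. □

On these inputs $\delta_4(f_t)=0$ for every $t$, by the proof of Corollary 1. Fixing the evidence turns the network into a Markov random field, so approximate low rank also fails to make general Markov random fields tractable.

### 5.2. Accumulation of Error

**Theorem 3.** Fix $0<c<1$, and assume that one-way permutations exist. There is a family of networks in which, for all possible evidence, every $f_t$ is within total variation distance $N^{-c}$ of a product distribution, but no randomised polynomial-time sampler achieves $\mathbb E_y\,d_{\rm TV}(\hat\pi_y,\pi_y)\le1/2$.

*Proof.* Let $\varphi$ be a one-way permutation of $\{0,1\}^\ell$. The network consists of $3k$ independent blocks. Each block has a uniform hidden string $S$ and a hidden flag $F$ with $P(F=1)=1/k$. Hidden gates compute $\varphi(S)$ if $F=1$, and are zero otherwise. We then observe $\ell$ bits, which equal $\varphi(S)$ if $F=1$ and are independent and uniform otherwise. Last, we observe a copy of $F$.

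The observed string is uniform under either value of $F$. Until the last observation, the posterior probability of $F=1$ is therefore $1/k$. Given $F=0$, the hidden variables are independent. After the last observation, no variable is live. Every message is thus within distance $1/k$ of a product distribution. Since $N=k\operatorname{poly}(\ell)$, a polynomially large $k$ gives $1/k\le N^{-c}$.

The evidence consists of independent flags and uniform strings, and some flag equals $1$ with probability at least $1-e^{-3}$. Given a uniform challenge, generate such evidence and substitute the challenge for the string in the first flagged block. This does not change the distribution of the evidence. The proposed sampler returns an assignment in the support of the posterior with probability at least $1/2$. It therefore inverts $\varphi$ with probability at least $1/2-e^{-3}$, a contradiction. □

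Under this assumption, $\Delta$ in Theorem 1 cannot be replaced by $N^{c'}\max_t\mathbb E_y\delta_r(f_t)$ for any $c'<1$.

## 6. Conclusion and Future Work

Approximate low rank of the forward messages makes inference in a Bayesian network tractable on typical evidence, without any bound on treewidth or $M/B$. For worst-case evidence it does not, even at rank two, unless $\mathrm{NP}=\mathrm{RP}$.

The polynomial in Theorem 1 has high degree, and we make no claim of practical efficiency. The theorem also concerns a topological sweep. Extending it to branching junction trees requires a new idea, because the slack of several covers multiplies when their messages are combined. Finally, our hypothesis does not include every distribution that is itself a low-rank tensor train. A version of Proposition 3 for that class would extend the result to it.
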